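# On the Sample Size for Stationary Solutions to Stochastic Programs with Complementarity Constraints and One Design Variable: Nearly Tight Cubic Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider stochastic programs with one design variable whose lower level is a strongly monotone complementarity problem with condition number $\kappa$. We ask how large a sample must be before every Clarke stationary solution of the sample average approximation (SAA) is $\varepsilon$-stationary in the true problem. For normalized affine data, large $\kappa$ and small $\varepsilon$, the worst case over all lower-level dimensions lies between constant multiples of $\kappa^3/\varepsilon^2$ and $\kappa^3\log^2\kappa/\varepsilon^2$. The lower bound comes from an example whose true objective is linear but whose sampled problems have spurious local minimizers. The upper bound requires neither Clarke regularity nor strict complementarity, and it extends to nonlinear data with Lipschitz derivatives. It rests on a dimension-free bound for the number of large changes of slope along the equilibrium path. With two design variables, no sample size independent of the lower-level dimension suffices, for any $\kappa>1$.

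**Keywords:** Stochastic mathematical program with equilibrium constraints, Sample average approximation, Clarke stationarity, Parametric complementarity problem, Lower bound

## 1 Introduction

A single decision, such as a toll level or a price, may act on an equilibrium with very many variables. When the data are random, the choice of this decision is a stochastic mathematical program with equilibrium constraints (SMPEC) [1]. In computations the distribution is replaced by a sample, and the resulting nonconvex problem is solved only to stationarity. One then needs to know whether the computed point is nearly stationary for the true distribution.

Cromvik and Patriksson [2, Theorem 5.2], building on [3], prove that stationary solutions of the sample average approximation (SAA) converge to stationary solutions. They assume that the lower level is strongly monotone and that the reduced objective is Clarke regular. The theorem gives no sample size, and regularity fails at every concave kink of the reduced objective.

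We determine how far this theorem can be improved without dependence on the number $m$ of lower-level variables. For one design variable, a complementarity constraint and data with Lipschitz derivatives, regularity can be dropped and the sample size can be bounded independently of $m$. The price is the cube of the condition number. Our main example shows that this price must be paid.

Tian and Royset [5] show that sampled stationary points can be inconsistent in the absence of regularity. In [6, Theorem 3.8] they obtain the rate $N^{-1/2}$ for uniformly definable integrands, with unspecified constants that depend on Vapnik–Chervonenkis dimensions. The bounds in [7, 8] concern weakly convex, hence regular, functions. Counting affine pieces cannot remove the dependence on $m$, since solution paths of quadratic programs can have exponentially many [9, 10]. We know of no earlier upper bound for this model that is independent of $m$, and of no earlier lower bound in terms of the condition number.

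Several ideas are borrowed. The absolute value form of a complementarity problem is classical [11]. Feischl's quasi-orthogonality theorem for nested Galerkin solutions [12] is a linear relative of Lemma 3.2. Random slopes on disjoint intervals are used in [5]; our task is to produce many such intervals with a given condition number. The construction was guided by the quantum query costs of unordered and ordered search [13, 14], although it uses no result from that field.

Section 2 states the model and the main theorem. Section 3 counts the large changes of slope of the response, and Section 4 deduces the upper bound. Section 5 contains the example. Section 6 treats two design variables and general polyhedra, and Section 7 lists what remains open.

## 2 Stochastic Programs with One Design Variable

### 2.1 The Model

Let $X=[0,1]$, let $(\Omega,\Theta,P)$ be a probability space, and consider

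$$
\text{(SMPEC)}\qquad \min_{x\in X,\;y(\cdot)}\ \mathbb E[f(x,y(\omega),\omega)]\quad\text{s.t.}\quad 0\le y(\omega)\perp F(x,y(\omega),\omega)\ge0,\quad P\text{-a.s.},
$$

where $y(\omega)\in\mathbb R^m$. Norms are Euclidean or the induced operator norms, and logarithms are natural. We write $C$ and $c_0$ for positive absolute constants, whose values may change from line to line.

**Assumption A** (with parameters $\kappa\ge1$ and $\Lambda\ge0$)

- (A1) $F$ and $f$ are measurable in $\omega$. For each $\omega$, they are differentiable on $\mathbb R\times\mathbb R^m$ with $\Lambda$-Lipschitz derivatives.
- (A2) Everywhere, $\|\nabla_yF\|\le\kappa$ and $v^T\nabla_yF\,v\ge\|v\|^2$ for all $v$.
- (A3) Everywhere, $\|\nabla_xF\|$, $\|\nabla_xf\|$ and $\|\nabla_yf\|$ are at most $1$.
- (A4) The objective, evaluated at the lower-level solution for $x=0$, is integrable.

Affine data correspond to $\Lambda=0$. The lower level has a unique solution $\sigma(x,\omega)$. It is measurable in $\omega$, being the limit of the projection iteration. If $y,\tilde y$ are the solutions at $x,\tilde x$, then

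$$\|y-\tilde y\|^2\le (F(\tilde x,\tilde y)-F(x,\tilde y))^T(y-\tilde y),$$

so $\sigma(\cdot,\omega)$ is 1-Lipschitz. The reduced objective $\varphi(x,\omega):=f(x,\sigma(x,\omega),\omega)$ is therefore 2-Lipschitz.

### 2.2 Stationary Solutions and the Sample Size

For an iid sample $\omega^1,\dots,\omega^N$, put

$$\bar\varphi(x):=\mathbb E[\varphi(x,\omega)],\qquad \hat\varphi_N(x):=\frac1N\sum_{i=1}^N\varphi(x,\omega^i).$$

A point $x\in X$ is *stationary for the SAA* if $0\in\partial\hat\varphi_N(x)+N_X(x)$. Here $\partial$ is the Clarke generalized gradient [15] and $N_X$ is the normal cone. Every local minimizer is stationary. The *true residual* of $x$ is

$$\operatorname{res}(x):=\operatorname{dist}\big(0,\partial\bar\varphi(x)+N_X(x)\big).$$

**Definition 2.1** *$N^*(\kappa,\Lambda,\varepsilon)$ is the least $N_0$ with the following property. For every $m$, every problem satisfying Assumption A and every $N\ge N_0$, with probability at least $2/3$ all stationary solutions of the SAA have true residual less than $\varepsilon$.*

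**Theorem 2.1 (Sample Size for Stationary Solutions)** *There are absolute constants $\kappa_0,\varepsilon_0>0$ such that, for $\kappa\ge\kappa_0$, $\Lambda\ge0$ and $0<\varepsilon\le\varepsilon_0$,*

$$
c_0\,\frac{\kappa^3+\log(1+\Lambda)}{\varepsilon^2}\ \le\ N^*(\kappa,\Lambda,\varepsilon)\ \le\ C\,\frac{\kappa^3\log^2(2\kappa)+\log(1+\Lambda)}{\varepsilon^2}.
$$

*The upper bound holds for all $\kappa\ge1$ and $0<\varepsilon\le1$.*

The two bounds follow from Theorems 4.1 and 5.2. By contrast, since $\varphi$ is 2-Lipschitz, the sample size needed for $\varepsilon$-optimality of global solutions depends on neither $\kappa$ nor $m$ [4].

## 3 Changes of Slope along the Equilibrium Path

For a Lipschitz function $g$ of one variable, write

$$g[x,\tilde x]:=\frac{g(\tilde x)-g(x)}{\tilde x-x}.$$

Let $\operatorname{osc}(g;I)$ be the diameter of the set of these secant slopes for $x\ne\tilde x$ in an interval $I$. Secants are averages of $g'$. Hence $\operatorname{osc}(g;I)\le2r$ if $g'$ is within $r$ of a fixed vector almost everywhere on $I$.

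### 3.1 Halving the Oscillation

Fix $\alpha\in(0,1/2]$, and put $\rho=1-\alpha$ and $\eta=10^{-4}\alpha^2$. In this subsection, $w$ is a Lipschitz map from a compact interval $I$ to $\mathbb R^m$, and $a=|w|$ componentwise. We suppose that, for some vector $b$ and some matrix $A$ with $\|A\|\le\rho$,

$$
\operatorname{osc}(a;I)\le1,\qquad \|w[x,\tilde x]-A\,a[x,\tilde x]-b\|\le\eta\quad\text{for all }x\ne\tilde x\text{ in }I. \tag{1}
$$

Call an interior point *smooth* if $w$ and $a$ are differentiable there. Almost every point is smooth.

The first lemma says that $a'(x)$ is close to the secants at $x$ whenever the left and right secants nearly cancel.

**Lemma 3.1** *Let $x$ be smooth and let $x_1,\dots,x_d\in I\setminus\{x\}$. Put $\tau_i=\operatorname{sign}(x_i-x)$ and $\Delta_i=a[x,x_i]-a'(x)$. Then*

$$\alpha\sum_{i=1}^d\|\Delta_i\|^2\le8\Big\|\sum_{i=1}^d\tau_i\Delta_i\Big\|+12\eta d.$$

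**Proof.** Let $S$ be a diagonal matrix with entries $\pm1$ such that $Sw(x)=a(x)$. The function $a-Sw$ is nonnegative and vanishes at $x$, so $a'(x)=Sw'(x)$.

For $t\ne0$ with $x+t\in I$, set $W=w(x+t)$ and $\hat W=w(x)+tw'(x)$, and define

$$\Delta=a[x,x+t]-a'(x)=\frac{|W|-S\hat W}{t},\qquad \tilde\Delta=w[x,x+t]-w'(x)=\frac{W-\hat W}{t}.$$

By (1), $\|\Delta\|\le1$ and $\|\tilde\Delta-A\Delta\|\le2\eta$. It follows that $\|\tilde\Delta\|\le1$ and $\|\tilde\Delta\|^2\le\rho\|\Delta\|^2+4\eta$.

Consider the nonnegative vectors

$$g(t)=\frac{|W|-SW}{|t|},\qquad \hat g(t)=\frac{|\hat W|-S\hat W}{|t|}=2\Big[-\frac{a(x)}{|t|}-\operatorname{sign}(t)\,a'(x)\Big]_+ .$$

Since $-2S\hat W\le|\hat W|-S\hat W$,

$$\|\Delta\|^2-\|\tilde\Delta\|^2=-\frac2{t^2}(|W|-SW)^TS\hat W\le g(t)^T\hat g(t).$$

We have $\|\hat g(t)\|\le\|\tilde\Delta\|+\|\Delta\|\le2$. On each side of $0$, every component of $\hat g$ is nondecreasing in $|t|$. Let $E$ be the sum of the values of $\hat g$ that correspond to the two endpoints of $I$. Then $\|E\|\le4$ and $\hat g(t)\le E$, so

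$$\alpha\|\Delta\|^2\le g(t)^TE+4\eta. \tag{2}$$

Finally, $g(t)=\operatorname{sign}(t)(\Delta-S\tilde\Delta)$, which gives

$$\Big\|\sum_ig(x_i-x)\Big\|\le2\Big\|\sum_i\tau_i\Delta_i\Big\|+2\eta d.$$

Summing (2) over $t=x_i-x$ proves the lemma. □

We apply this to two configurations of points. A *chain of length $L$* consists of a point $z_0$ and points $z_1,\dots,z_L$ on one side of it, with $0<|z_i-z_0|\le\frac12|z_{i+1}-z_0|$ for $1\le i<L$.

A *tree of depth 0* is a set of two points. A *tree of depth $j$* is a union $Z^-\cup Z^+$ of two trees of depth $j-1$ such that

$$\max Z^-<\min Z^+,\qquad \operatorname{diam}Z^\pm\le\eta\,(\min Z^+-\max Z^-). \tag{3}$$

For the rest of this subsection, put

$$Q=\lceil9/\eta^2\rceil,\qquad h=\lceil\alpha^{-1}\log(\alpha/\eta)\rceil,\qquad L=4Q^h,\qquad d=\lceil10^6/\alpha^2\rceil.$$

**Lemma 3.2** *Every chain of length $L$ in $I$ contains two points $z<\tilde z$ with $\operatorname{osc}(a;[z,\tilde z])\le1/2$.*

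**Proof.** After a reflection we may assume that $t_i:=z_i-z_0>0$. Put $s(t)=a[z_0,z_0+t]$. Define $R_0=1$ and $R_{j+1}=\rho R_j+2\eta$, so that $R_j\le1$ for all $j$.

We claim that for each $j\le h$ there are a vector $s_j$ and a run of $4Q^{h-j}$ consecutive numbers $t_i$ such that $\|s(t)-s_j\|\le R_j$ on the interval spanned by the run. For $j=0$ this follows from (1).

Assume the claim for some $j<h$, and set

$$\psi(t)=\frac{|w(z_0)+t(As_j+b)|-a(z_0)}{t}.$$

On the interval spanned by the run, (1) gives $\|s(t)-\psi(t)\|\le\rho R_j+\eta\le1$. The increment of $\psi$ over this interval thus has norm at most $3$. By convexity, each component of $\psi$ is nondecreasing.

Split the run into $Q$ consecutive runs of equal size. The increments of $\psi$ over them are nonnegative vectors, so their squared norms sum to at most $9$. One of them therefore has norm at most $\eta$. Keep that run, and let $s_{j+1}$ be the value of $\psi$ at its first point. This proves the claim.

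We obtain a run $t_{i-1},t_i,t_{i+1},t_{i+2}$, with

$$R_h\le\rho^h+2\eta/\alpha\le R:=3\eta/\alpha.$$

Let $x=z_0+t$ be smooth, with $t_i<t<t_{i+1}$. Both $t/2$ and $2t$ lie in $[t_{i-1},t_{i+2}]$. Hence the secants

$$a[x,z_0+2t]=2s(2t)-s(t),\qquad a[x,z_0+t/2]=2s(t)-s(t/2)$$

are within $3R$ of $s_h$. Lemma 3.1, applied to these two secants, yields

$$\|a'(x)-s_h\|\le3R+\sqrt{(48R+24\eta)/\alpha}<1/4.$$

Thus $\operatorname{osc}(a;[z_i,z_{i+1}])\le1/2$. □

**Lemma 3.3** *Every tree of depth $d$ in $I$ contains two points $z<\tilde z$ with $\operatorname{osc}(a;[z,\tilde z])\le1/2$.*

**Proof.** We descend from the whole tree $Z_1$. Given $Z_i$, let

$$s_i=a[\min Z_i,\max Z_i],\qquad V_i=(1,s_i-s_1)\in\mathbb R^{1+m}.$$

Choose $\tau_i=\pm1$ with $\tau_iV_i^T\sum_{j<i}\tau_jV_j\le0$. Let $Z_{i+1}$ be $Z_i^-$ if $\tau_i=1$, and $Z_i^+$ otherwise. Since $\|V_i\|^2\le2$, we get $\|\sum_{i\le d}\tau_iV_i\|^2\le2d$.

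Write $Z_{d+1}=\{z,\tilde z\}$ with $z<\tilde z$, and let $x\in(z,\tilde z)$ be smooth. Take $x_i=\max Z_i$ if $\tau_i=1$, and $x_i=\min Z_i$ otherwise. Then $\operatorname{sign}(x_i-x)=\tau_i$.

By (3), $s_i$ is a convex combination of $a[x,x_i]$ and another secant, the latter with weight at most $\eta$. So $\|a[x,x_i]-s_i\|\le\eta$. In the notation of Lemma 3.1,

$$\Big\|\sum_i\tau_i\Delta_i\Big\|\le\eta d+\Big\|\sum_i\tau_i(s_i-s_1)\Big\|+\Big|\sum_i\tau_i\Big|\le\eta d+2\sqrt d.$$

That lemma gives

$$\frac1d\sum_i\|\Delta_i\|^2\le\frac{20\eta+16/\sqrt d}{\alpha}\le0.017.$$

Thus $a'(x)$ is within $\eta+\sqrt{0.017}<1/4$ of $d^{-1}\sum_is_i$, a vector that does not depend on $x$. □

**Proposition 3.1 (Halving the Oscillation)** *There is an integer $B\ge2$, depending only on $\alpha$, with $\log B\le C\alpha^{-3}\log^2(1/\alpha)$ and the following property. Under (1), any $B$ points of $I$ include two points $z<\tilde z$ with $\operatorname{osc}(a;[z,\tilde z])\le1/2$.*

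**Proof.** Put $G=4(\lceil1/\eta\rceil+1)$, $H=4LG$ and $B=2H^d$. The bound on $\log B$ follows from the definitions.

Let $Z$ be a set of $K\ge2H$ points with no chain of length $L$. We show that $Z$ has subsets $Z^\pm$ that satisfy (3) and have at least $K/H$ points each. By induction, any $B$ points then contain a chain of length $L$ or a tree of depth $d$, and Lemmas 3.2 and 3.3 finish the proof.

Start with $Z_0=Z$. Partition the convex hull of $Z_j$ into $G$ cells of equal length, and call a cell heavy if it holds at least $K/H$ points of $Z_j$. If two heavy cells have at least $\lceil1/\eta\rceil$ cells between them, they provide $Z^\pm$. Otherwise let $Z_{j+1}$ consist of the points in the heavy cells. Then

$$\operatorname{diam}Z_{j+1}\le\tfrac14\operatorname{diam}Z_j,\qquad |Z_{j+1}|\ge|Z_j|-\frac K{4L}.$$

Suppose the second case occurs $2L$ times. Then $|Z_{2L}|\ge K/2\ge2$. Pick $z_0\in Z_{2L}$, and for $j<2L$ let $z^j$ be a point of $Z_j$ farthest from $z_0$. We have

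$$|z^{j+1}-z_0|\le\tfrac14\operatorname{diam}Z_j\le\tfrac12|z^j-z_0|.$$

At least $L$ of the points $z^j$ lie on one side of $z_0$. They form a chain, which is a contradiction. □

### 3.2 A Dimension-Free Count

**Theorem 3.1 (Number of Large Changes of Slope)** *Let (A1)–(A3) hold, fix $\omega$, and let $0<r\le1$. Consider nonoverlapping intervals $I\subset[-1,2]$, each with $\operatorname{osc}(\sigma(\cdot,\omega);I)>r$ or $\operatorname{osc}(\varphi(\cdot,\omega);I)>r$. Their number is at most*

$$(1+\Lambda)(2/r)^p,\qquad\text{where } p=C\kappa^3\log^2(2\kappa).$$

**Proof.** Write $y(x)=\sigma(x,\omega)$ and $u(x)=F(x,y(x),\omega)/\kappa$. Put $w=y-u$ and $a=y+u$. Complementarity gives $a=|w|$, and $a$ is 3-Lipschitz.

Let $I$ have length $\ell$, and let $(b_0,M)$ be the Jacobian of $F/\kappa$ at one point of the path over $I$. For secants in $I$, (A1) gives

$$u[x,\tilde x]=My[x,\tilde x]+b_0+e,\qquad\|e\|\le2\Lambda\ell. \tag{4}$$

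With $A=(\mathrm{Id}-M)(\mathrm{Id}+M)^{-1}$, it follows that

$$w[x,\tilde x]=A\,a[x,\tilde x]-(A+\mathrm{Id})(b_0+e).$$

Since $\|M\|\le1$ and $v^TMv\ge\|v\|^2/\kappa$, expanding $\|v\pm Mv\|^2$ shows that $\|A\|^2\le(\kappa-1)/(\kappa+1)$. So $\|A\|\le1-\alpha$ with $\alpha=1/(\kappa+1)$. Consequently, for any $r>0$, the function $w/r$ satisfies (1) on $I$ whenever $\operatorname{osc}(a;I)\le r$ and $4\Lambda\ell\le\eta r$.

Let $J(r)$ be the supremum of the number of nonoverlapping subintervals of $[-1,2]$ on which $a$ has oscillation greater than $r$. Then $J(6)=0$.

Take a family counted by $J(r/2)$ and divide it, from left to right, into groups of $B$ intervals. Apply Proposition 3.1 to the left endpoints of a complete group. It shows that the convex hull of the group has oscillation greater than $r$, or has a length $\ell$ with $4\Lambda\ell>\eta r$. Hence

$$J(r/2)\le B\Big(J(r)+\frac{12\Lambda}{\eta r}+1\Big),$$

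and by induction $J(6\cdot2^{-j})\le(1+2\Lambda/\eta)(2B)^j$.

By (4) and $\|(\mathrm{Id}+M)^{-1}\|\le1$, we have $\operatorname{osc}(y;I)\le\operatorname{osc}(a;I)+4\Lambda\ell$. The chain rule gives $\operatorname{osc}(\varphi;I)\le\operatorname{osc}(y;I)+2\Lambda\ell$. The number in the theorem is thus at most $J(r/2)+36\Lambda/r$. Taking $j=\lceil\log_2(12/r)\rceil\le5\log_2(2/r)$ completes the proof. □

## 4 Convergence Rate of the Discretization Scheme

**Theorem 4.1 (Upper Bound without Regularity)** *Let Assumption A hold and let $0<\beta<1$. With probability at least $1-\beta$, every stationary solution $x$ of the SAA satisfies*

$$\operatorname{res}(x)\le C\sqrt{\frac{\kappa^3\log^2(2\kappa)+\log(1+\Lambda)+\log(1/\beta)}{N}}.$$

**Proof.** Let $D_N$ be the Lipschitz constant of $\hat\varphi_N-\bar\varphi$ on $[-1,2]$. It is a supremum over secants with rational endpoints, and so it is measurable. The sum rule $\partial\hat\varphi_N\subset\partial\bar\varphi+\partial(\hat\varphi_N-\bar\varphi)$ gives $\operatorname{res}(x)\le D_N$ at every stationary solution.

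Put $\varphi_i=\varphi(\cdot,\omega^i)$. Let $\mathcal T\subset[-2,2]^N$ be the set of vectors $(\varphi_i'(x))_{i\le N}$, taken over all $x\in(-1,2)$ at which these derivatives exist. Let $\mathcal K(r)$ be the largest number of points of $\mathcal T$ at mutual distance greater than $2r$ in the norm $N^{-1/2}\|\cdot\|$.

Suppose $x_1<\dots<x_K$ give such points. By Theorem 3.1,

$$4r^2(K-1)\le\frac1N\sum_{i=1}^N\sum_{j<K}|\varphi_i'(x_{j+1})-\varphi_i'(x_j)|^2\le r^2(K-1)+16(1+\Lambda)(2/r)^p.$$

So $\mathcal K(r)\le1+6r^{-2}(1+\Lambda)(2/r)^p$ for $0<r\le1$.

Let $\tau_i$ be independent random signs. Symmetrization and Dudley's entropy bound [16] give

$$
\mathbb ED_N\le2\,\mathbb E\sup_{t\in\mathcal T}\Big|\frac1N\sum_i\tau_it_i\Big|\le\frac C{\sqrt N}\,\mathbb E\Big(1+\int_0^1\sqrt{\log\mathcal K(r)}\,dr\Big)\le C\sqrt{\frac{p+\log(1+\Lambda)}N}.
$$

Changing one sample point changes $D_N$ by at most $4/N$. By the bounded differences inequality [16], $D_N\le\mathbb ED_N+\sqrt{8\log(1/\beta)/N}$ with probability at least $1-\beta$. □

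## 5 A Cubic Lower Bound

In Section 3, the cube arose as a tree depth of order $\kappa^2$ times the logarithm of a chain length, which is of order $\kappa$ up to logarithms. We now attain both factors in one problem. We first prescribe a complementary path, and then find a matrix that generates it.

### 5.1 A Complementary Path

Fix an integer $k\ge2$. In this section,

$$L=2^k,\qquad d=k^2,\qquad \theta=\frac1{2k},\qquad \pi_i=2-\frac id,\qquad \beta_h=\frac{2k-h}{4k}.$$

The parameter $\lambda>0$ is small, and $O(\cdot)$ refers to $\lambda\to0$ with $k$ fixed.

*Intervals.* A *cycle of level $d+1$*, also called a *pulse*, is an interval of length $\lambda^{dL}$. For $i\le d$, a *cycle of level $i$* consists of $L$ *gaps*, each followed by a cycle of level $i+1$. The $j$th gap has length $t_{ij}=\lambda^{iL-j}$. The cycle that follows it is called the $j$th *passage* of level $i$.

A cycle of level $i$ has length $\ell_i=O(\lambda^{(i-1)L})$, so

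$$t_{i,j-1}/t_{ij}=\lambda,\qquad \ell_{i+1}/t_{ij}=O(\lambda). \tag{5}$$

We work on one cycle of level 1, and give each pulse an arbitrary sign.

*Coordinates.* Each level $i\le d$ has its own three blocks of coordinates.

1. The first block is indexed by the subsets $S\subset\{1,\dots,L\}$. Let $p_j$ and $q_j$ be $2^{1-L/2}$ times the indicators of $\{S:j\in S\}$ and $\{S:j\notin S\}$. They are nonnegative and have disjoint supports. With $\delta_{jl}$ the Kronecker symbol,
$$p_j^Tq_l=1-\delta_{jl},\qquad p_j^Tp_l=q_j^Tq_l=1+\delta_{jl}.$$
2. The second block is $\mathbb R^L$, with unit vectors $e_j$.
3. The third block is indexed by the dyadic subintervals $\nu$ of $\{1,\dots,L\}$ of size $2^{k-h}$, where $0\le h<k$. We write $\nu^-$ and $\nu^+$ for the left and right halves of $\nu$.

Level $d+1$ has a single coordinate.

*Nominal velocities.* On the coordinates of level $i\le d$, we prescribe the following values of $(y',u')$.

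| | $j$th passage of level $i$ | $j$th gap of level $i$ |
|---|---|---|
| First block | $(-\theta p_j,\ \theta q_j)$ | $(0,\ \pi_iq_j/\theta)$ |
| Second block | $(\theta e_j,\ 0)$ | $(0,\ -\pi_ie_j/\theta)$ |
| Coordinate $\nu$ with $j\in\nu^-$ | $(0,0)$ | $(-k^{-1/2},\ 0)$ |
| Coordinate $\nu$ of size $2^{k-h}$ with $j\in\nu^+$ | $(0,0)$ | $(0,\ k^{1/2}\beta_h)$ |

The coordinate of level $d+1$ has velocity $(1,0)$ on a positive pulse and $(0,-1)$ on a negative pulse. All velocities not listed are zero. In particular, level $i$ is nominally at rest outside the cycles of level $i$.

**Lemma 5.1** *There is a continuous path with $0\le y(x)\perp u(x)\ge0$ that is affine on each pulse and on each half of each gap, and whose velocity differs from the nominal velocity by $O(\lambda)$.*

**Proof.** We first define the coordinates of level $i\le d$ during a cycle of level $i$.

Start the second block at $y=0$ and $u=(\pi_i/\theta)\sum_jt_{ij}e_j$, and follow the nominal velocities. Then $u_j$ reaches zero just as $y_j$ starts to grow.

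Start coordinate $\nu$ at $y_\nu=k^{-1/2}\sum_{j\in\nu^-}t_{ij}$ and $u_\nu=0$, and again follow the nominal velocities. Then $y_\nu$ reaches zero before $u_\nu$ starts to grow.

For the first block, put $r_1=0$ and $r_{j+1}=(\pi_it_{ij}/\theta+\theta\ell_{i+1})q_j$. At distance $s$ from the start of the $j$th gap, set

$$y=\Big[\frac{2s}{t_{ij}}-1\Big]_+\theta\ell_{i+1}p_j,\qquad u=\frac{\pi_is}\theta q_j+\Big[1-\frac{2s}{t_{ij}}\Big]_+r_j.$$

In the following passage use the nominal velocity, which leads to $(y,u)=(0,r_{j+1})$. Whenever $y\ne0$, it is a multiple of $p_j$ while $u$ is a multiple of $q_j$, so complementarity holds. By (5), the velocity error is $O(\lambda)$.

The coordinate of level $d+1$ starts a positive pulse at $(0,0)$ and a negative pulse at $(0,\ell_{d+1})$. It then follows its nominal velocity.

It remains to connect the cycles. Every cycle of level $i\ge2$ is immediately preceded by a gap of level $i-1$. In the first half of that gap, move the state of level $i$ linearly to zero. In the second half, move it linearly to the required starting state. At all remaining times keep it constant, initially at zero. These moves preserve complementarity. The states involved are $O(\ell_i)$, so the velocities are $O(\lambda)$ by (5). □

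### 5.2 A Matrix That Generates the Path

A *mode* is a vector $(1,y',u',\phi)$, where $(y',u')$ is the full nominal velocity on a gap or a pulse. Here $\phi=0$ on a gap, and $\phi$ is the sign on a pulse. We include both signs for every pulse, so the set of modes depends only on $k$.

**Lemma 5.2** *Every linear combination $(\xi,Y,U,\Phi)$ of modes satisfies*

$$\|Y\|^2+k^{-2}\|U\|^2+\Phi^2\le400\,(Y^TU+\xi^2).$$

**Proof.** Let $T_i$ be the sum of the coefficients of the modes lying in cycles of level $i$, so that $T_1=\xi$. Let $c_{ij}$ be the corresponding sum over the $j$th passages of level $i$, and $g_{ij}$ the sum over the $j$th gaps of level $i$. Write $c_i=(c_{ij})_j$ and $g_i=(g_{ij})_j$. Then

$$\sum_jc_{ij}=T_{i+1},\qquad G_i:=\sum_jg_{ij}=T_i-T_{i+1}.$$

*The first two blocks of level $i$.* Their contribution to $Y^TU$ is

$$\theta^2(\|c_i\|^2-T_{i+1}^2)-\pi_iT_{i+1}G_i=\theta^2(\|c_i\|^2-T_{i+1}^2)+\frac{\pi_i}2\big(G_i^2+T_{i+1}^2-T_i^2\big).$$

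They contribute $\theta^2(2\|c_i\|^2+T_{i+1}^2)$ to $\|Y\|^2$. Since $\pi_i/\theta\le4k$, their contribution to $\|U\|^2$ is at most

$$2\theta^2(\|c_i\|^2+T_{i+1}^2)+16k^2(3\|g_i\|^2+2G_i^2).$$

*The third block of level $i$.* For $0\le h\le k$, let $H_{ih}$ be the sum of $(\sum_{j\in\nu}g_{ij})^2$ over the dyadic intervals $\nu$ of size $2^{k-h}$. Thus $H_{i0}=G_i^2$ and $H_{ik}=\|g_i\|^2$. Put $\bar H_i=k^{-1}\sum_{h=1}^kH_{ih}$. The contribution to $Y^TU$ is

$$\sum_{h=0}^{k-1}\frac{\beta_h}2(H_{i,h+1}-H_{ih})=-\frac{G_i^2}4+\frac{\bar H_i+\|g_i\|^2}8.$$

The contributions to $\|Y\|^2$ and to $k^{-2}\|U\|^2$ are each at most $\bar H_i$.

*Level $d+1$.* Here the coordinates of $Y$ and $U$ are $(\Phi+T_{d+1})/2$ and $(\Phi-T_{d+1})/2$.

Now add the contributions. Summation by parts gives

$$\sum_{i=1}^d\frac{\pi_i}2(T_{i+1}^2-T_i^2)=-\frac{\pi_1}2\xi^2+2\theta^2\sum_{i=2}^dT_i^2+\frac12T_{d+1}^2.$$

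Using $1\le\pi_i\le2$ and $\theta^2\le1/16$, we obtain $Y^TU+\xi^2\ge\mathcal D$, where

$$\mathcal D:=\sum_{i=1}^d\Big(\theta^2(\|c_i\|^2+T_{i+1}^2)+\frac{G_i^2}4+\frac{\bar H_i+\|g_i\|^2}8\Big)+\frac{T_{d+1}^2}8+\frac{\Phi^2}4.$$

The bounds above give $\|Y\|^2\le8\mathcal D$, $k^{-2}\|U\|^2\le384\mathcal D$ and $\Phi^2\le4\mathcal D$. □

**Theorem 5.1 (A Path with Prescribed Slopes)** *Let $k\ge2$, $K=2^{k^3-k}$ and $\gamma=1/9600$. There are disjoint intervals $I_1,\dots,I_K\subset[1/2,3/4]$ of positive length, an integer $m$, and a vector $c\in\mathbb R^m$ with $\|c\|\le1$, such that the following holds.*

*For every $\omega\in\{-1,1\}^K$ there is an affine map $F(\cdot,\cdot,\omega)$ with $\|\nabla_xF\|\le1$ that satisfies (A2) with $\kappa=Ck$. The function $x\mapsto c^T\sigma(x,\omega)$ has slope $\gamma\omega_l$ on $I_l$, and slope $0$ on the rest of $[-1,2]$.*

**Proof.** Let $\mathcal W$ be the span of the modes, with the norm

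$$\|z\|^2=\xi^2+\|Y\|^2+k^{-2}\|U\|^2+\Phi^2.$$

Identify $\mathcal W$ isometrically with a Euclidean coordinate space, and regard $\xi,Y,U,\Phi$ as linear maps on it. Put

$$\delta=\frac1{1600},\qquad V=\frac{U-\delta Y}k,\qquad R=Y-\frac\delta kV.$$

Then $\|V\|^2\le2$ and $\|R\|\le2$. By Lemma 5.2,

$$k(Rz)^TVz+2(\xi z)^2=(Yz)^TUz+2(\xi z)^2-\delta\|Yz\|^2-\delta\|Vz\|^2\ge\delta\|z\|^2. \tag{6}$$

Define

$$
M\begin{pmatrix}y\\v\\z\end{pmatrix}=\begin{pmatrix}\delta y+kv\\ \delta v-ky+kRz\\ kR^T(Vz-v)+2\xi^T\xi z\end{pmatrix},\qquad b=\begin{pmatrix}0\\0\\-2\xi^T\end{pmatrix}.
$$

The mixed terms cancel in the quadratic form of $M$. By (6), $M$ is therefore strongly monotone with modulus $\delta$. Also $\|M\|\le Ck$ and $\|b\|\le2$. Every mode $z$ has $\xi z=1$, and hence

$$M(Yz,Vz,z)+b=(Uz,0,0). \tag{7}$$

Take the path of Lemma 5.1. Multiply $x$, $y$ and $u$ by a common factor and translate $x$, so that gap $L-1$ of level 1 becomes $[-1,1/2]$. This leaves all velocities unchanged. For small $\lambda$, the following passage lies in $[1/2,3/4]$, and the last gap covers the rest of $[1/2,2]$.

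This passage contains $L^{d-1}=K$ pulses $I_l$. Give them the signs $\omega_l$, and make all other pulses positive.

Let $z(x)$ have the current mode as its derivative, and let $v'(x)=Vz'(x)$. Choose the integration constants so that $z$ and $v$ are componentwise positive on $[-1,2]$. By (7) and Lemma 5.1, the function

$$e(x):=(u(x),0,0)-M(y(x),v(x),z(x))-bx$$

is piecewise affine with slopes $O(\lambda)$. On $[-1,2]$ it can be written as

$$e(x)=e(-1)+\sum_{l=1}^{n_0}a_l[x-x_l]_+,\qquad \|a_l\|=O(\lambda),$$

where $n_0$ depends only on $k$.

Introduce variables $s\in\mathbb R^{n_0}$. Consider the complementarity problem in $\zeta=(y,v,z,s)\ge0$ with the affine map

$$F_0(x,\zeta)=\Big(M(y,v,z)+bx+e(-1)+\sqrt{n_0}\sum_la_ls_l,\ \ \Big(s_l-\frac{x-x_l}{\sqrt{n_0}}\Big)_{l\le n_0}\Big).$$

For $x\in[-1,2]$, it is solved by $(y(x),v(x),z(x))$ together with $s_l=[x-x_l]_+/\sqrt{n_0}$.

Choose $\lambda$ so small that, for every $\omega$, the block coupling $s$ to the other variables has norm at most $\delta$. Then $F_0$ is strongly monotone with modulus $\delta/2$, so this solution is unique. Moreover $\|\nabla_\zeta F_0\|\le Ck$ and $\|\nabla_xF_0\|\le3$.

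Finally, set $F(x,\zeta)=\frac13F_0(x,\zeta/\gamma)$, and note that $\gamma=\delta/6$. This map has modulus at least $1$ and the required norm bounds. Its solution is $\gamma$ times the solution for $F_0$. The functional $c^T\zeta=\Phi z$ has the stated slopes. □

Each $I_l$, together with the gap before it, forms an interval on which $\sigma$ has oscillation at least $\gamma$. The exponent in Theorem 3.1 is therefore optimal up to a factor of order $\log^2(2\kappa)$.

### 5.3 Spurious Local Minimizers

**Lemma 5.3** *Let $\omega$ be uniform on $\{-1,1\}^K$, where $\log K\ge48$. Let $0<\mu\le1/6$ and $N\le(\log K)/(288\mu^2)$. With probability at least $1-e^{-\sqrt K}$, some coordinate of $\bar\omega:=N^{-1}\sum_i\omega^i$ is less than $-\mu$.*

**Proof.** Let $S$ be a sum of $N$ independent signs. We claim that

$$P(S>\mu N)\ge e^{-72\mu^2N-12}.$$

For $N\le4$ this follows from $P(S=N)\ge1/16$. For $N\ge5$, put $t=\max\{6\mu,\sqrt{5/N}\}\le1$. By the Paley–Zygmund inequality, $e^{tS}\ge\frac12\cosh^Nt$ with probability at least $\frac14e^{-2t^2N}$. Since $\log\cosh t\ge t^2/3$, on this event

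$$S\ge Nt/3-(\log2)/t>Nt/6\ge\mu N.$$

As $t^2N\le36\mu^2N+5$, the claim follows.

By symmetry, each of the $K$ independent coordinates of $\bar\omega$ is less than $-\mu$ with probability at least $K^{-1/2}$. □

**Theorem 5.2 (Lower Bound)** *Let $\kappa\ge\kappa_0$, $\Lambda\ge0$ and $0<\varepsilon\le\varepsilon_0$. There is a problem satisfying Assumption A, with finite $\Omega$, that has the following properties.*

1. *On $[-1,2]$, $\bar\varphi(x)=\varepsilon x+\text{const}$. Hence $0$ is the only true stationary solution, and $\operatorname{res}(x)=\varepsilon$ for $0<x\le1$.*
2. *For each $N\le c_0(\kappa^3+\log(1+\Lambda))/\varepsilon^2$, with probability at least $0.99$ the SAA has a local minimizer in $[1/2,3/4]$.*

**Proof.** Let $\varepsilon_0=\gamma/6$. Take $\kappa_0$ large enough that $\log K\ge48$ in both cases below, and let $\omega$ be uniform on $\{-1,1\}^K$.

Suppose first that $\log(1+\Lambda)\le\kappa^3$. Apply Theorem 5.1 with $k=\lfloor\kappa/C\rfloor$, and put $f=\varepsilon x+c^Ty$. The data are affine, and $\log K\ge c_0\kappa^3$. The slope of $\hat\varphi_N$ is $\varepsilon+\gamma\bar\omega_l$ on $I_l$ and $\varepsilon$ elsewhere. Taking expectations gives the first assertion.

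By Lemma 5.3 with $\mu=\varepsilon/\gamma$, with probability at least $0.99$ the slope is negative at some $x_0\in[1/2,3/4]$. A minimizer of $\hat\varphi_N$ over $[x_0,1]$ then lies in $(x_0,3/4]$, and it is a local minimizer over $X$.

Suppose next that $\log(1+\Lambda)>\kappa^3$. Take $m=1$, $F=y$ and $K=\lfloor\Lambda/4\rfloor$. Divide $[1/2,3/4]$ into $K$ equal intervals, and let $\chi_l$ be the symmetric tent function of height $1/2$ on the $l$th one. Put

$$f(x,\omega)=\varepsilon x+\int_0^x\sum_l\omega_l\chi_l(t)\,dt.$$

Its derivative is bounded by $1$ and is $4K$-Lipschitz. The same argument applies with $\mu=2\varepsilon$. □

## 6 Two Design Variables and General Polyhedra

The model of [2] allows several design variables and any polyhedral lower-level set. Each of these freedoms destroys one of our dimension-free bounds. The first example is a finite, affine version of the bivariate construction in [5].

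**Proposition 6.1 (Two Design Variables)** *Let $X=[0,1]^2$, and read Assumption A and Definition 2.1 with $x\in\mathbb R^2$. Then $N^*(\kappa,0,\varepsilon)=\infty$ for all $\kappa>1$ and $0<\varepsilon\le1/48$.*

**Proof.** Let $\omega$ be uniform on $\{-1,1\}^K$. Put

$$s_l=\frac{[x_1-(l-1)/K]_+}{2\sqrt K},\qquad l=1,\dots,K.$$

Let $z$ be the linear combination of the $s_l$ that equals $\lambda\omega_l$ at $x_1=l/K$ for every $l$. Its coefficients are linear in $\omega$ and are $O(\lambda)$. Put

$$y_\pm=\big[\tfrac14(x_2-\tfrac12)\pm z\big]_+,\qquad f=\varepsilon x_2+\tfrac12(y_+-y_-).$$

The vector $(s,y_+,y_-)$ solves a linear complementarity problem with matrix $\mathrm{Id}+O(\lambda)$ and $\|\nabla_xF\|=1/2$. For small $\lambda$, multiplying $F$ by a factor $1+O(\lambda)$ gives Assumption A. The symmetry $\omega\mapsto-\omega$ shows that $\bar\varphi(x)=\varepsilon x_2$.

Given $N$, choose $K$ so large that Lemma 5.3 applies with $\mu=8\varepsilon$. On the event of that lemma, let $l$ minimize $\bar\omega_l$. The point $(l/K,1/2)$ minimizes $\hat\varphi_N$ on the segment $x_2=1/2$, and the derivative in $x_2$ there is $\varepsilon+\bar\omega_l/8<0$.

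A minimizer over $X\cap\{x_2\ge1/2\}$ thus has $x_2>1/2$. It is a local minimizer over $X$, and its true residual is $\varepsilon$. □

Theorem 3.1 also fails for general polyhedra, already with $m=2$ and $\kappa=1$; the mechanism is that of [17]. Take the epigraph of a nonnegative convex piecewise affine function with slopes in $[0,1/2]$ and with $K$ vertices in $[0,1/2]\times[0,1]$. As $x$ runs through $[-1,2]$, the projection of $(x,-1)$ onto this set rests at each vertex for a positive time. Along each edge it moves with speed at least $2/\sqrt5$. Since $K$ is arbitrary, the number of large changes of slope is unbounded.

## 7 Summary, Conclusions and Future Research

Under Assumption A, with one design variable and a complementarity lower level, the convergence theorem of [2] holds without regularity and with a sample size independent of the size of the equilibrium problem. For affine data, large $\kappa$ and small $\varepsilon$, the worst-case sample size has order $\kappa^3/\varepsilon^2$, up to a factor $\log^2\kappa$. A second design variable rules out any bound that is uniform in $m$.

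Three questions remain open. The first is whether the factor $\log^2\kappa$ can be removed. The second concerns the example, which has a nonsymmetric matrix and very many variables: we have not determined the exponent for symmetric matrices, or the least $m$ at which the cube appears. The third is whether another use of the sample can do better, since our lower bound concerns the stationary solutions of the SAA and not arbitrary estimators.
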